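# The Price of Swapping: An Optimal Reduction from External Regret to Φ-Regret, and the Limits of the Forecasting Route

Claude

*Autonomous unpublished manuscript*

## Abstract

Farina and Perdomo showed that Φ-regret can be minimized by best responding to multicalibrated forecasts, and derived rates for linear and RKHS deviations. We determine how far these rates can be improved.

Suppose an action set in $\mathbb R^d$ has a learner with external regret $\alpha\sqrt T$. We show that the regret against all deviations built from $D$ features is $\tilde O(\alpha\sqrt{DT})$. This extends the Blum–Mansour reduction to every convex set, and gives linear swap regret $\tilde O(\alpha\sqrt{dT})$ in polynomial time. For an RKHS ball, $D$ is replaced by the information gain of the kernel.

We then prove that this overhead is necessary. A direct-sum theorem embeds $n^r$ independent copies of any online linear optimization problem into one problem with degree-$r$ deviations, using $rn$ extra dimensions. Hence the worst-case regret against degree-$r$ polynomials is $\tilde\Theta_r(\min\{T,\sqrt{d^{r+1}T}\})$ at every horizon. A second lower bound shows that the information gain is the right quantity for every kernel, up to a logarithm and under a mild condition on $d$.

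## 1 Introduction

On the simplex, the cost of swap regret is well understood. Blum and Mansour [BM07] run one external regret minimizer for each of $n$ actions and pay a factor $\sqrt n$, which is necessary [Ito20]. For other convex sets the picture is less complete. Efficient general-purpose algorithms for linear and polynomial deviations measure deviations in a Euclidean norm. They do not recover the Blum–Mansour rate even on the simplex.

Farina and Perdomo [FP26] recently gave a route to Φ-regret through multicalibration and expected variational inequalities (EVIs). Unlike the fixed-point route of [GGM08], it does not require the inner learner to output maps that preserve the action set. They use this freedom to enlarge Φ to a Hilbert ball. This gives regret $O(d^{5/2}\sqrt T)$ for linear deviations and $O(\rho\sqrt T)$ for deviations of RKHS norm at most $\rho$.

This raises two questions.

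**(Q1)** Can the same freedom be used to turn a learner for the *action set* into a Φ-regret minimizer, at an overhead that depends only on the features of the deviations?

**(Q2)** What overhead is unavoidable, by this route or any other?

We answer both, with matching bounds.

### 1.1 Background: Φ-Regret and the Forecasting Route

Let $\mathcal Z\subset\mathbb R^d$ be compact and convex. Let $\mathcal L$ be a symmetric convex body of losses, with induced norm $\|\cdot\|_{\mathcal L}$. Write $B$ and $L$ for the largest Euclidean norms in $\mathcal Z$ and $\mathcal L$.

In round $t$, the learner sees a context $x_t\in\mathcal X$, chooses a distribution $\mu_t$ on $\mathcal Z$, and observes $\ell_t\in\mathcal L$. Contexts may be absent. For a class Φ of maps $\mathcal X\times\mathcal Z\to\mathcal Z$, the Φ-regret is

$$\sup_{\phi\in\Phi}\ \sum_{t=1}^T\mathbb E_{z\sim\mu_t}\big[\ell_t^\top(z-\phi(x_t,z))\big].$$

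We write $R_T(\Phi)$ for its minimax value. Claims about running time assume oracle access to $\mathcal Z$ and $\mathcal L$. They also assume that each set contains a ball of radius $1/\mathrm{poly}(d)$, and that $B,L\le\mathrm{poly}(d)$.

**Definition 1 (Base learner).** An *$\alpha$-learner* takes a parameter $\eta>0$ and outputs points $y_t\in\mathcal Z$. For all losses with $\|g_t\|_{\mathcal L}\le2$ and all $y\in\mathcal Z$, it guarantees

$$\sum_t g_t^\top(y_t-y)\le\frac\alpha2\Big(\frac1\eta+\eta\sum_t\|g_t\|_{\mathcal L}^2\Big).$$

This is the usual mirror descent bound, and it gives external regret $\alpha\sqrt T$. Gradient descent has $\alpha=BL$. Under the normalization $|\ell^\top z|\le1$, the following choices are standard.

- Hedge on a polytope with $V$ vertices has $\alpha=\sqrt{2\ln V}$.
- Gradient descent in John's position for $\mathrm{conv}(\mathcal Z\cup-\mathcal Z)$ has $\alpha=\sqrt d$.
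- The online Newton step [HAK07] has regret at most $\frac\beta2\sum_t(g_t^\top(y_t-y))^2+O(d\log(dT)/\beta)$ for polynomially bounded $\beta$. It thus gives $\alpha=O(\sqrt{d\log(dT)})$ in polynomial time, for the values of $\eta$ we need.

We consider two kinds of deviation classes. The class $\Phi_r$ consists of all polynomial maps $\mathcal Z\to\mathcal Z$ of degree at most $r$, so $\Phi_1$ defines linear swap regret. Next, let $K(\xi,\xi')=\langle\psi(\xi),\psi(\xi')\rangle$ be a bounded kernel on pairs $\xi=(x,z)$. The class $\Phi_K(\rho)$ consists of all maps $\phi=\Theta\psi$ with values in $\mathcal Z$ and Hilbert–Schmidt norm $\|\Theta\|_{\rm HS}\le\rho$. This is the RKHS class of [FP26] for the matrix kernel $K\cdot I$.

**Definition 2 (Information gain).** For a finitely supported distribution $\pi$, let $\Sigma_\pi=\mathbb E_\pi[\psi\psi^\top]$. Set

$$\gamma_K(s)=\sup_\pi\ \log_2\det(I+s^2\Sigma_\pi).$$

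Let $\sigma(p)\in\arg\min_{z\in\mathcal Z}p^\top z$ be a best response. We use the forecasting route in the following form.

**Fact 1 ([FP26, Theorems 4 and 5]).** Let $\hat\phi_t:\mathcal X\times\mathcal Z\to\mathbb R^d$ be arbitrary bounded maps, and put $h_t(p)=\sigma(p)-\hat\phi_t(x_t,\sigma(p))$. Suppose the distribution $\mathcal D_t$ on $\mathcal L$ satisfies

$$\mathbb E_{p\sim\mathcal D_t}\big[h_t(p)^\top(\ell-p)\big]\le1/T\qquad\forall\ell\in\mathcal L.\tag{EVI}$$

If the learner plays $\sigma(p)$ with $p\sim\mathcal D_t$, its regret against any $\phi$ with values in $\mathcal Z$ is at most

$$1+\sum_t\mathbb E_{p\sim\mathcal D_t}\big[(\hat\phi_t-\phi)(x_t,\sigma(p))^\top(\ell_t-p)\big].\tag{1}$$

Indeed, $z=\sigma(p)$ satisfies $\ell_t^\top(z-\phi)\le(\ell_t-p)^\top(z-\phi)$, and $z-\phi=h_t+(\hat\phi_t-\phi)$. A finitely supported solution of (EVI) always exists and can be found in polynomial time [ZAT+25a].

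### 1.2 Contributions and Techniques

**A Blum–Mansour reduction for convex sets.** Our first result addresses (Q1).

**Theorem (Informal).** *Any $\alpha$-learner for $\mathcal Z$ can be converted efficiently into an algorithm with $\Phi_r$-regret $\tilde O_r(\alpha\sqrt{d^rT})$, or with $\Phi_K(\rho)$-regret $O(\alpha\sqrt{(1+\gamma)T})$, where $\gamma=\gamma_K(\rho L/\alpha)$.*

We interpolate each deviation from its values at a few landmark points. These values lie in $\mathcal Z$, so one copy of the base learner can learn each of them. The interpolation weights are signed, so the resulting map may leave $\mathcal Z$ and have no fixed point. Fact 1 makes this harmless.

**Matching lower bounds.** Our second result addresses (Q2).

**Theorem (Informal).** *Both overheads are optimal.*

- *For every fixed $r$, every action set $\mathcal Y$ and all large $T$, the $\Phi_r$-regret on $\Delta_n^r\times\mathcal Y$ is $\Omega_r(n^r)$ times the external regret on $\mathcal Y$ over $\Theta_r(T/n^r)$ rounds. Here $\Delta_n$ is the simplex on $n$ actions.*
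- *For every kernel on contexts, the $\Phi_K(\rho)$-regret on a Euclidean ball is $\tilde\Theta(\sqrt{\gamma_K(\rho)T})$ for $T\ge\gamma_K(\rho)$, once $d$ exceeds the metric entropy of the contexts.*

The difficulty in the first statement is that the learner chooses the points at which deviations are evaluated. Nature must force it to spend separate periods at about $n^r$ vertices, using only linear losses and degree-$r$ deviations.

The overhead is optimal in the worst case, but not on every action set. On the cube, $\Phi_1$ is a product of $\ell_1$ balls, and linear swap regret exceeds external regret by at most a factor $O(\sqrt{\log d})$.

### 1.3 Related Work

**Linear and polynomial deviations.** Daskalakis et al. [DFF+25] gave the first efficient algorithm for linear swap regret on general convex sets, with rate $O(d^4\sqrt T)$. The closest work is that of Anagnostides et al. [AFF+26]. After preconditioning by the John ellipsoid, they obtain $O(d\sqrt T)$ on symmetric sets and $O(d^{3/2}\sqrt T)$ in general. They also prove an $\Omega(d\sqrt T)$ lower bound for large $T$, and we borrow from them the use of a product action set. Our upper bound $\tilde O(\alpha\sqrt{dT})$ needs no such preconditioning and is smaller than $d\sqrt T$ by a factor of up to about $\sqrt d$.

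Polynomial deviations were studied in [ZAFS24, ZAT+25b], where upper and lower bounds agree only up to a polynomial. We know of no earlier result that identifies the exponent of $d$ for $r\ge2$. Some special classes of deviations are controlled by gradient descent itself; see [SFJ26].

**Swap regret lower bounds.** The randomly pruned tree in Section 3 is adapted from [DDFG24, PR24]. Those works and [DFG+24] allow arbitrary deviations. We nest $r$ such trees to keep the degree low, and use them to steer the learner through copies of a second problem.

**Landmarks and designs.** Our landmarks are volumetric spanners [HKM14, BMV23], and we select them online as in kernel sparsification [EMM04]. Information gain is standard in kernel bandits [SKKS10]. Lemma 3 is a regularized form of the Kiefer–Wolfowitz argument [KW60].

## 2 A Blum–Mansour-Like Theorem for Convex Sets and Kernels

### 2.1 Reducing Φ-Regret to External Regret via Landmarks

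Given landmarks $\xi_1,\dots,\xi_k$ and $\lambda>0$, put $V=\lambda I+\sum_a\psi(\xi_a)\psi(\xi_a)^\top$. Define

$$w_a(\xi)=\psi(\xi_a)^\top V^{-1}\psi(\xi),\qquad e(\xi)=\lambda V^{-1}\psi(\xi),\qquad\tau(\xi)=\psi(\xi)^\top V^{-1}\psi(\xi).$$

Expanding $VV^{-1}\psi$ and $\psi^\top V^{-1}VV^{-1}\psi$ gives

$$\psi(\xi)=\sum_aw_a(\xi)\psi(\xi_a)+e(\xi),\qquad\tau(\xi)=\sum_aw_a(\xi)^2+\frac{\|e(\xi)\|^2}{\lambda}.\tag{2}$$

> **Algorithm 1.** Given an integer $m\ge1$, set $\lambda=m\alpha^2/(\rho L)^2$, $\eta=\sqrt{m/(4T)}$ and $\beta=\rho/(2L\sqrt{\lambda T})$. Start with no landmarks and $\Theta_1=0$. Each landmark $a$ has its own copy of the base learner, with current output $y_{a,t}$. In round $t$:
>
> 1. Solve (EVI) for $\hat\phi_t(\xi)=\sum_aw_a(\xi)y_{a,t}+\Theta_te(\xi)$.
> 2. If some $p$ in the support of $\mathcal D_t$ has $\tau(x_t,\sigma(p))>1$, make $(x_t,\sigma(p))$ a landmark and return to step 1.
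> 3. Play $\sigma(p)$ with $p\sim\mathcal D_t$, and observe $\ell_t$. Write $\xi=(x_t,\sigma(p))$.
> 4. Give copy $a$ the loss $g_{a,t}=\mathbb E_{\mathcal D_t}[w_a(\xi)(\ell_t-p)]$.
> 5. Set $\Theta_{t+1}=\Theta_t-\beta G_t$, where $G_t=\mathbb E_{\mathcal D_t}[(\ell_t-p)e(\xi)^\top]$.

**Theorem 1.** *If $m\ge\gamma_K(\rho L/\alpha)$, then Algorithm 1 creates fewer than $m$ landmarks and has $\Phi_K(\rho)$-regret at most $4\alpha\sqrt{mT}+1$. It runs in time polynomial in $d$, $m$ and $T$ whenever the kernel and the base learner are efficient.*

*Proof.* A new landmark multiplies $\det(V/\lambda)$ by $1+\tau>2$. With $m$ landmarks we would have $V/\lambda=I+(\rho L/\alpha)^2\Sigma_\pi$, where $\pi$ is uniform on them. This would give $\gamma_K(\rho L/\alpha)>m$. So there are fewer than $m$ landmarks, and fewer than $T+m$ EVIs are solved. Every feature-space vector used is a combination of feature vectors already seen, so kernel evaluations suffice.

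Fix $\phi=\Theta\psi$ in $\Phi_K(\rho)$. By (2), in every round

$$\phi(\xi)=\sum_aw_a(\xi)\phi(\xi_a)+\Theta e(\xi).$$

The bound (1) therefore equals

$$1+\sum_a\sum_tg_{a,t}^\top\big(y_{a,t}-\phi(\xi_a)\big)+\sum_t\langle G_t,\Theta_t-\Theta\rangle,$$

where the sum for copy $a$ starts at its creation. Every played point has $\tau\le1$. By (2) and Jensen's inequality,

$$\sum_a\|g_{a,t}\|_{\mathcal L}^2\le4,\qquad\|G_t\|_{\rm HS}\le2L\sqrt\lambda.$$

Since $\phi(\xi_a)\in\mathcal Z$, the double sum is at most $\frac\alpha2(m/\eta+4\eta T)=2\alpha\sqrt{mT}$. By the gradient descent bound, the last sum is at most $\rho^2/(2\beta)+2\beta L^2\lambda T=2\alpha\sqrt{mT}$. ∎

**Remark 1 (Arbitrary base learners).** Suppose we know only that the base learner has regret at most $\alpha\sqrt t$ after any $t$ losses from $\mathcal L$. Let $J=\lceil\log_4m\rceil$. Put $b_{a,j}=2^jw_a$ for the largest $j\le J$ with $|w_a|\le2^{-j}$, and $b_{a,j}=0$ for the other $j\in\{0,\dots,J\}$.

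Use one copy for each pair $(a,j)$, with weight $2^{-j}b_{a,j}$. The copy accumulates the losses $\mathbb E[b_{a,j}(\ell_t-p)]$ until the accumulated value of $\mathbb E|b_{a,j}|$ reaches 1. It is then fed a quarter of their sum. Its regret is at most $4\alpha\sqrt{n_{a,j}+1}$, where $n_{a,j}=\sum_t\mathbb E|b_{a,j}|$.

We have $4^{-j}|b_{a,j}|\le2w_a^2$ for $j<J$, and $4^{-J}\le1/m$. Hence $\sum_{a,j}4^{-j}n_{a,j}\le3T$. For $T\ge m$, Cauchy–Schwarz gives total regret $O(\alpha\sqrt{mT\log(2m)})$.

### 2.2 Implications for Polynomial and RKHS Deviations

**Corollary 1.** *Let $D=\binom{d+r}r$, and suppose $\mathcal Z$ has an $\alpha$-learner with $\alpha\ge1$.*

*(a) $R_T(\Phi_r)\le2\alpha\sqrt{2DT}+1$.*

*(b) For fixed $r$ and an efficient base learner, regret $O_r(\alpha\sqrt{DT\log(2d)})$ is attained in polynomial time.*

*Proof.* (a) Let $\psi$ list a basis of the polynomials of degree at most $r$ on $\mathcal Z$, say of size $D'\le D$. Take $\lambda=0$. Following [BMV23], fix $m=2D'-1$ landmarks that maximize $\det V$. Replacing $\xi_a$ by $\xi$ multiplies the determinant by

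$$(1-\tau(\xi_a))(1+\tau(\xi))+w_a(\xi)^2\le1.$$

Summing over $a$ gives $(m-D')(1+\tau(\xi))+\tau(\xi)\le m$, so $\tau\le1$ everywhere. The proof of Theorem 1 now applies with $e=0$.

(b) Let $z_0$ be the center of the ball inside $\mathcal Z$, and take $K(z,z')=\sum_{j\le r}\langle z-z_0,z'-z_0\rangle^j$. Kellogg's inequality [Kel28] says that a degree-$r$ polynomial bounded by 1 on the unit ball has gradient norm at most $r^2$ there. Applying it repeatedly bounds every Taylor coefficient of every $\phi\in\Phi_r$ by $(2d)^{O_r(1)}$. Thus $\Phi_r\subseteq\Phi_K(\rho)$ with $\rho=(2d)^{O_r(1)}$. Since $K$ has rank $D$, we have $\gamma_K(s)\le D\log_2(1+s^2\sup_zK(z,z))$. Now apply Theorem 1. ∎

For linear swap regret, [FP26, Proposition 4] gives $O(BLS\sqrt{dT})$, where $S$ bounds the spectral norms of the endomorphisms. Corollary 1 with gradient descent removes $S$, at the cost of a logarithm. With the online Newton step, it gives $\tilde O(d\sqrt T)$ in polynomial time for normalized losses. With Hedge, it gives $O(\sqrt{dT\log V})$ on every polytope with $V$ vertices.

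For kernels with $K(\xi,\xi)\le1$, we have $\gamma_K(s)\le s^2/\ln2$. So Theorem 1 always gives $O((\rho L+\alpha)\sqrt T)$, and it can give far less. For the Gaussian kernel on a bounded set in fixed dimension $d$, truncating the Taylor series at degree $O(\log s)$ gives $\gamma_K(s)=O(\log^{d+1}s)$. The factor $\rho$ then becomes $(\log\rho)^{(d+1)/2}$.

## 3 A Direct-Sum Lower Bound for Polynomial Deviations

In all our lower bounds we may assume that $\mu_t$ is a deterministic function of the history. By convexity, averaging $\mu_t$ over the learner's internal randomness does not increase its expected regret on any fixed sequence. Against a deterministic learner, Nature may observe $\mu_t$ and randomize. We describe Nature's moves as *gains*, which are negated losses.

Let $\mathcal Y$ be any compact convex action set with a symmetric convex loss body $\mathcal L_{\mathcal Y}$. Write $\mathrm{Ext}_{\mathcal Y}(s)$ for its minimax external regret over $s$ rounds. Put

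$$\mathcal Z=\Delta_n^r\times\mathcal Y,\qquad\mathcal L=[-1/r,1/r]^{rn}\times\mathcal L_{\mathcal Y}.$$

**Theorem 2.** *Let $h\ge1$ be an integer with $2^h\le n$. Put $H=rh$ and $N=2^H$. For every $T\ge2N$,*

$$R_T(\Phi_r)\ \ge\ \min\left\{\frac{12H^2}{r\,(384H^2)^{2^r}}\,T,\ \ \frac N{32}\,\mathrm{Ext}_{\mathcal Y}\Big(\Big\lfloor\frac T{2N}\Big\rfloor\Big)\right\}.$$

For fixed $r$, the first term is $T/\mathrm{polylog}(n)$. For $r=1$, it is $\Omega(T/\log^2n)$.

### 3.1 The Adversary

Write actions as $(x^1,\dots,x^r,y)$. For a tuple $a\in[n]^r$, put

$$x_a=\prod_jx^j_{a_j},\qquad\nu_t(a)=\mathbb E_{\mu_t}[x_a].$$

Then $\nu_t$ is a probability distribution on tuples.

Set $s=\lfloor T/(2N)\rfloor$, $\eta_r=1/32$ and $\eta_{j-1}=\eta_j^2/(12H^2)$. The first term in Theorem 2 equals $\eta_0T/r$. Fix a learner whose worst-case regret $R$ satisfies $rR\le\eta_0T$. We show that $R$ is at least the second term.

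**The schedule.** Identify the last $2^h$ elements of $[n]$, in order, with the leaves of a binary tree of depth $h$. A *sweep* visits leaves from left to right. Whenever it finishes the left subtree of a node, it skips that node's right subtree with probability $1/H$, using a fresh coin.

Nature runs one sweep for coordinate 1. At each leaf of that sweep it runs an independent sweep for coordinate 2, and so on. This gives a random list of distinct tuples. The list has length at most $N$ and expected length

$$(2-1/H)^H\ge N/2.$$

Let $c_t$ be the current tuple in round $t$. The round is *good* if $\nu_t(c_t)\ge1/2$, and *bad* otherwise. Nature moves to the next tuple after $s$ good rounds. Once the list is exhausted, all gains are zero. We call the earlier rounds *active*.

**Gains on the simplices.** For leaves $u,v$, let $\mathrm{dep}(u,v)\in\{0,\dots,h\}$ be the depth of their lowest common ancestor. In an active round, action $u$ of simplex $j$ has gain $g_t^j(u)/r$, where

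$$g_t^j(u)=\begin{cases}-1,&u<c_{t,j},\\ \eta_j\,\mathrm{dep}(u,c_{t,j})/h,&u\ge c_{t,j}.\end{cases}$$

**Gains on $\mathcal Y$.** The sequential Rademacher complexity of $\mathcal Y$ is

$$\mathfrak R=\max_{u_1,\dots,u_s}\ \mathbb E\max_{y\in\mathcal Y}M^\top y,\qquad M=\sum_{i=1}^s\epsilon_iu_i(\epsilon_1,\dots,\epsilon_{i-1}).$$

Here the $\epsilon_i$ are independent uniform signs, and the maps $u_i$ take values in $\mathcal L_{\mathcal Y}$. It is known that $\mathrm{Ext}_{\mathcal Y}(s)\le2\mathfrak R$ [RST15].

Fix maximizing maps $u_i$, and give each tuple its own signs. In the $i$th good round of the current tuple, the gain on $\mathcal Y$ is

$$v_t=\frac{\epsilon_iu_i(\epsilon_1,\dots,\epsilon_{i-1})}{2\nu_t(c_t)}\in\mathcal L_{\mathcal Y}.$$

In all other rounds, $v_t=0$.

### 3.2 The Learner Must Follow the Schedule

**Lemma 1.** *The list is exhausted within $T$ rounds with probability at least $3/4$.*

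*Proof.* Summing over active rounds, define

$$E_j=\mathbb E\sum_t\nu_t\{a:a_{\le j}\ne c_{t,\le j}\}.$$

Then $E_0=0$ and $E_j=E_{j-1}+B_j+F_j$. Here $B_j$ is the contribution of tuples with $a_{<j}=c_{t,<j}$ and $a_j<c_{t,j}$. Likewise, $F_j$ is the contribution of tuples with $a_{<j}=c_{t,<j}$ and $a_j>c_{t,j}$.

For any $f:[n]^j\to[n]$, replace $x^j$ by $\sum_ax_ae_{f(a_{\le j})}$ and keep the other blocks, where $e_u$ is the $u$th vertex of the simplex. This map belongs to $\Phi_r$. Since $x^j=\sum_ax_ae_{a_j}$, every play of the game satisfies, for all $f$ at once,

$$\sum_t\sum_a\nu_t(a)\big[g_t^j(f(a_{\le j}))-g_t^j(a_j)\big]\le rR.\tag{3}$$

The bracket is always at least $-2$. So the terms with $a_{<j}\ne c_{t,<j}$ contribute at least $-2E_{j-1}$ in expectation.

For the remaining terms we make two choices of $f$ in hindsight. Both refer to the leaves visited by time $T$ in the sweep belonging to the prefix $a_{<j}$. Where the rule below is undefined, $f$ keeps $a_j$.

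First, let $f$ return the last visited leaf. During the sweep, this leaf has nonnegative gain. The bracket is therefore at least $1$ if $a_j<c_{t,j}$, and at least $-\eta_j$ otherwise. By (3),

$$B_j\le rR+\eta_jT+2E_{j-1}.$$

Second, let $f$ return the largest visited leaf that is at most $a_j$. If $a_j<c_{t,j}$, both gains equal $-1$. If $a_j\ge c_{t,j}$, then $c_{t,j}\le f\le a_j$, so $\mathrm{dep}(f,c_{t,j})\ge\mathrm{dep}(a_j,c_{t,j})$. In both cases the bracket is nonnegative.

Now suppose $a_j>c_{t,j}$, and let $v$ be their lowest common ancestor. The coin at $v$ is independent of the history up to round $t$. If it says to skip, then $f$ lies in the left subtree of $v$, and the bracket is at least $\eta_j/h$. This happens with conditional probability $1/H$. By (3),

$$F_j\le\frac{hH}{\eta_j}\,(rR+2E_{j-1}).$$

We claim that $E_j\le2\eta_jT$. Assume this for $j-1$, and recall that $rR\le\eta_0T\le\eta_{j-1}T$. Then

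$$E_j\le\eta_jT+7\eta_{j-1}T+\frac{5H^2\eta_{j-1}}{\eta_j}T\le\eta_jT+\frac{12H^2\eta_{j-1}}{\eta_j}T=2\eta_jT.$$

Each bad round contributes more than $1/2$ to the sum defining $E_r$. So the expected number of bad rounds is at most $2E_r\le T/8$. If the list is not exhausted, there are fewer than $Ns\le T/2$ good rounds, and hence more than $T/2$ bad ones. Markov's inequality finishes the proof. ∎

### 3.3 Each Tuple Contributes a Fresh Copy of the Base Problem

**Lemma 2.** *$R\ge N\mathfrak R/16$.*

*Proof.* For any points $y_a\in\mathcal Y$, the map $(x,y)\mapsto(x,\sum_ax_ay_a)$ belongs to $\Phi_r$. Put $S_{a,t}=\sum_{t'\le t}\nu_{t'}(a)v_{t'}$. Every nonzero $v_t$ carries a fresh sign. Hence each $S_{a,t}$ is a martingale, and the learner's own gain on $\mathcal Y$ has mean zero.

Let $y^*$ maximize $M^\top y$, and put $\bar y=\mathbb Ey^*$. The function $\Lambda(v)=\max_{y\in\mathcal Y}v^\top(y-\bar y)$ is nonnegative, convex and subadditive. Choosing the $y_a$ in hindsight and using $\mathbb ES_{a,T}=0$ gives

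$$R\ge\sum_a\mathbb E\,\Lambda(S_{a,T}).$$

Moreover, for every fixed vector $P$,

$$\mathbb E\,\Lambda(P+M/2)\ge\mathbb E\big[(P+M/2)^\top(y^*-\bar y)\big]=\mathfrak R/2.\tag{4}$$

Suppose tuple $a$ becomes current, and let $P_a$ be the value of $S_a$ just before that round. Let $M_a$ be the copy of $M$ formed from all $s$ signs of $a$. It is independent of the history so far, so (4) applies conditionally. There are two cases.

- If $a$ completes its $s$ good rounds, then $S_a=P_a+M_a/2$ at that moment. The later rounds cannot decrease the conditional expectation of $\Lambda(S_a)$, which is a submartingale.
- If the horizon cuts $a$ off, then $\Lambda(S_{a,T})\ge\Lambda(P_a+M_a/2)-\Lambda(M_a'/2)$, where $M_a'$ is the unplayed part of $M_a$. This part is a sum of the same form with at most $s$ terms. So the conditional expectation of $\Lambda(M_a'/2)$ is at most $\mathfrak R/2$.

By Lemma 1, the expected number of tuples that become current is at least $N/2-N/4$. At most one tuple is cut off, and this happens with probability at most $1/4$. Since $N\ge2$,

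$$R\ge\frac{\mathfrak R}2\Big(\frac N4-\frac14\Big)\ge\frac{N\mathfrak R}{16}.\qquad∎$$

Together with $\mathrm{Ext}_{\mathcal Y}(s)\le2\mathfrak R$, this proves Theorem 2.

### 3.4 Optimal Rates at Every Horizon

**Corollary 2.** *Fix $r\ge1$. Let $n\ge2$ and $\ln n\le q\le n$. Take $\mathcal Y=[-1,1]^q$, with losses in the unit $\ell_1$ ball. For all $T\ge2^{r+1}$,*

$$\Omega_r\Big(\min\Big\{\frac T{(\log n)^{2^{r+1}-2}},\ \sqrt{n^rqT}\Big\}\Big)\ \le\ R_T(\Phi_r)\ \le\ O_r\Big(\min\big\{T,\ \sqrt{n^rqT}\big\}\Big).$$

*Proof.* Hedge on the simplices and gradient descent on the cube give $\alpha=O(\sqrt q)$. Since $d=rn+q$, Corollary 1(a) gives the upper bound.

Random signs spread evenly over the coordinates show that $\mathrm{Ext}_{\mathcal Y}(s)=\Omega(\min\{s,\sqrt{qs}\})$. Take the largest $h$ allowed in Theorem 2, so that $N\ge2^{-r}\min\{n^r,T/2\}$. The second term of that theorem is then $\Omega_r(\min\{T,\sqrt{n^rqT}\})$. ∎

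On these sets, external regret is $\Theta(\sqrt{qT})$ for $T\ge q$. So the overhead $\sqrt D$ in Corollary 1(a) is optimal, up to a constant depending on $r$, for every value of $\alpha$ between $\sqrt{\log d}$ and $\sqrt d$.

Now take $q=n$. In the worst case over normalized problems, reaching average $\Phi_r$-regret $\varepsilon$ takes

$$\Theta_r\big(d^{r+1}/\varepsilon^2\big)$$

rounds, for every $\varepsilon\le1/\mathrm{polylog}(d)$. By [FP26, Theorem 5], the lower bound also applies to multicalibration with respect to the associated tests.

## 4 A Lower Bound for Every Kernel

### 4.1 The Information Gain Is Necessary

Let $K$ be any kernel on contexts with $K(x,x)\le1$. Let $\mathcal Z=\mathcal L$ be the Euclidean unit ball $\mathbb B^d$. Here $\alpha=L=1$, so Theorem 1 gives regret at most $4\sqrt{\lceil\gamma_K(\rho)\rceil T}+1$.

Let $\mathcal C$ be the smallest size of a $(1/\rho)$-net of $\psi(\mathcal X)$, which may be infinite. For a Lipschitz kernel on a bounded subset of $\mathbb R^n$, we have $\ln\mathcal C=O(n\log(2+\rho))$.

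**Theorem 3.** *Let $q$ be an integer with $1\le q\le\gamma_K(\rho)/\log_2(3+3\rho^2)$. If $d\ge\min\{q,\ln\mathcal C\}$, then for every $T$,*

$$R_T(\Phi_K(\rho))\ge\tfrac1{48}\min\{T,\sqrt{qT}\}.$$

For a finitely supported distribution $\pi$, put $A=\rho^2\Sigma_\pi$ and $\mathcal N=\mathrm{tr}\,[A(I+A)^{-1}]$. Call $\pi$ *$q$-balanced* if $\mathcal N\ge q$ and

$$\rho^2\psi(x)^\top(I+A)^{-1}\psi(x)\le\mathcal N+1\qquad\forall x\in\mathcal X.$$

**Lemma 3.** *For $q$ as in Theorem 3, a $q$-balanced distribution exists.*

*Proof.* Choose $\pi$ close enough to the supremum in Definition 2. Each eigenvalue $u$ of $A$ is at most $\rho^2$, and so satisfies

$$\ln(1+u)\le\frac u{1+u}\big(1+\ln(1+\rho^2)\big).$$

Summing over the eigenvalues and using $1<\ln3$ gives $\mathcal N\ge q$.

Fix $x$, and let $f(t)$ be the value of $\ln\det(I+A)$ for the distribution $(1-t)\pi+t\delta_x$. Then

$$f'(0)=\rho^2\psi(x)^\top(I+A)^{-1}\psi(x)-\mathcal N,\qquad f''\ge-\|\rho^2\psi(x)\psi(x)^\top-A\|_{\rm HS}^2\ge-2\rho^4.$$

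If $f'(0)>1$, then $\rho>1$, and the choice $t=1/(2\rho^4)$ increases $f$ by at least $1/(4\rho^4)$. This contradicts the choice of $\pi$. ∎

*Proof of Theorem 3.* Take any $q$-balanced $\pi$, and define

$$\chi(x)=\frac{\rho\,(I+A)^{-1/2}\psi(x)}{\sqrt{\mathcal N+1}},\qquad C=\mathbb E_\pi[\chi\chi^\top].$$

Then $\|\chi\|\le1$ everywhere, $\mathrm{tr}\,C\in[1/2,1]$, and $C\preceq I/q$. Also, $U\chi$ has RKHS norm at most $\rho$ whenever $\|U\|_{\rm HS}^2\le q$.

Independently in each round, draw $x_t\sim\pi$, a uniform sign $\epsilon_t$, and a uniform index $j_t\in[q]$. Put $W=\sum_t\epsilon_te_{j_t}\chi(x_t)^\top$, and let $\|W\|_p$ denote its Schatten norms. We have $\mathbb E\|W\|_2^2\ge T/2$.

In the expansion of $\|W\|_4^4$, only terms whose time indices are paired have nonzero mean. The three pairings give

$$\mathbb E\|W\|_4^4\le T+T^2\Big(\frac1q+\mathrm{tr}\,C^2+\frac{\mathrm{tr}\,C^2}q\Big)\le T+\frac{3T^2}q.$$

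By Hölder's inequality,

$$\mathbb E\|W\|_1\ge\frac{(\mathbb E\|W\|_2^2)^{3/2}}{(\mathbb E\|W\|_4^4)^{1/2}}\ge\frac16\min\{T,\sqrt{qT}\}.\tag{5}$$

Let $U$ be the polar factor of $W$. Then $\|U\|_{\rm op}\le1$, and $P=UW^\top$ is positive semidefinite with trace $\|W\|_1$.

If $d\ge q$, Nature plays the gains $\epsilon_te_{j_t}$. The learner's gain has mean zero. The deviation $U\chi$ lies in $\Phi_K(\rho)$ and gains $\|W\|_1$, so (5) proves the claim.

If instead $d\ge\ln\mathcal C$, draw an independent $d\times q$ matrix $\Pi$ with independent uniform entries $\pm1/\sqrt d$. Nature plays the unit vectors $\epsilon_t\Pi e_{j_t}$, and the learner's gain again has mean zero.

Condition on $W$. The map $\Pi U\chi$ has RKHS norm at most $\rho$, since $\|\Pi U\|_{\rm HS}^2\le q$. Its gain is $Q=\mathrm{tr}(\Pi P\Pi^\top)\ge0$, which satisfies $\mathbb EQ=\|W\|_1$ and $\mathbb EQ^2\le3\|W\|_1^2$.

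It remains to bound the range of this map. For a uniform sign vector $\zeta$ and $\|v\|\le1$, we have $\mathbb E\exp((\zeta^\top v)^2/4)\le\sqrt2$. Hence

$$\Pr[\|\Pi v\|>5]\le\big(\sqrt2\,e^{-25/4}\big)^d.$$

By a union bound, with probability at least $0.99$ we have $\|\Pi U\chi\|\le5$ on the net, and therefore $\|\Pi U\chi\|\le6$ everywhere. Use the deviation $\Pi U\chi/6$ on this event, and the zero map otherwise. By Cauchy–Schwarz, the expected gain is at least

$$\frac{1-\sqrt{0.03}}6\,\|W\|_1\ge\frac{\|W\|_1}8.$$

Now apply (5). ∎

### 4.2 Removing the Contexts

At long horizons, Nature can force the learner to supply the contexts itself.

**Proposition 1.** *Let $X\subset\mathbb R^n$ be compact and convex, and let $K$ be a continuous kernel on $X$ with $K(x,x)\le1$. Suppose some $q$-balanced $\pi$ is supported on exposed points of $X$, and that $d\ge\min\{q,\ln\mathcal C\}$. Take $\mathcal Z=X\times\mathbb B^d$ and $\mathcal L=\mathbb B^n\times\mathbb B^d$, with no contexts. Let Φ contain the maps*

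- *$(x,y)\mapsto(x_0,y)$, for all $x_0\in X$;*
- *$(x,y)\mapsto(x,\phi(x))$, for all $\phi:X\to\mathbb B^d$ of RKHS norm at most $\rho$.*

*Then $R_T(\Phi)\ge\sqrt{qT}/100$ for all sufficiently large $T$.*

*Proof.* Suppose a learner has worst-case regret $R<\sqrt{qT}/100$. Let $x_1,\dots,x_k$ be the support of $\pi$, with unit exposing directions $v_1,\dots,v_k$. Put $\delta=1/(200\rho)$. By compactness, there is $\kappa>0$ such that for every $i$ and every distribution $\mu$ on $X$,

$$\|\mathbb E_\mu\psi-\psi(x_i)\|>\delta\quad\Longrightarrow\quad v_i^\top(x_i-\mathbb E_\mu x)\ge\kappa.$$

Nature draws $T'=\lfloor T/2\rfloor$ context–gain pairs as in Theorem 3 and sorts them by context. Suppose the next pair has context $x_i$. If $\|\mathbb E_{\mu_t}\psi-\psi(x_i)\|>\delta$, Nature plays the gain $(v_i,0)$ and keeps the pair. Otherwise it plays the pair's gain on $\mathbb B^d$, with zero gain on $X$, and moves on.

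Let $b_i$ count the rounds of the first kind for context $x_i$. The regret is at most $R$ at every intermediate time, because Nature could continue with zero gains. The deviation to $x_i$ therefore gives

$$\kappa b_i\le R+\mathrm{diam}(X)\sum_{j<i}b_j.$$

Thus $\sum_ib_i=O(R)$, with a constant independent of $T$. For large $T$, all $T'$ pairs are played.

In those rounds, deviations see the features $\mathbb E_{\mu_t}\psi$ in place of $\psi(x_i)$. The differences have norm at most $\delta$ and are multiplied by fresh signs. They therefore change the best deviation's expected gain by at most $\rho\delta\sqrt{T'}$. Hence

$$R\ge\frac{\sqrt{qT'}}{48}-\frac{\sqrt{T'}}{200}>\frac{\sqrt{qT}}{100}$$

for large $T$, a contradiction. ∎

The hypothesis on exposed points costs only one dimension. Given a compact convex domain, replace it by $\{(x,u):\|x\|^2\le u\le c\}$ for a large $c$, and let the kernel ignore $u$. Every point $(x,\|x\|^2)$ is then exposed.

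Finally, take $X=\mathbb B^n$ with $n\ge2$, the linear kernel, $\rho^2=n$ and $d=n$. The uniform distribution on the standard basis is $\lfloor n/2\rfloor$-balanced. So linear swap regret on $\mathbb B^n\times\mathbb B^n$ is $\Theta(\sqrt{nT})$ for large $T$. Here $B$, $L$ and $S$ are constants. In the bound $O(BLS\sqrt{dT})$ of [FP26], the factor $S$ can thus be removed, while the remaining factor $BL\sqrt{dT}$ is optimal.
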